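\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ki}{\mathcal{K}_i}

\begin{document}

\title{Auction-based Power Allocation within One Nat per Relay\\ for Orthogonal Amplify-and-Forward Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Joint relay selection and power allocation is studied for amplify-and-forward networks with orthogonal transmissions and fixed source powers. The rates are neither concave nor continuous in the relay powers, but for each choice of relays they are convex in the reciprocals of those powers. This yields a potential function for the share auction in which a user pays its (capped) bid times the sum of the competing bids. In every such network the auction has a pure Nash equilibrium, and every equilibrium is within one nat/s/Hz per relay of the maximum total rate. The constant is exact for two or more relays. Given known bounds on update intervals and feedback delays, a randomized asynchronous bidding rule comes within $1+\eta$ nats per relay in expectation, for any $\eta>0$. The time it needs depends on the network only through the largest number of users linked to one relay and, doubly logarithmically, the SNR. Some constant gap per relay is shown to be unavoidable in polynomial time unless $\mathrm{P}=\mathrm{NP}$.
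\end{abstract}

\section{Introduction}

A relay raises the signal-to-noise ratio (SNR) at a destination, but it also takes channel time from the source. In a network with many users and relays, one must therefore decide both which relays serve each user and how each relay divides its power. The first decision is discrete, and it makes the maximization of the total rate a nonconvex problem. A large network has to solve this problem with local channel knowledge, with users who pursue their own interests, and without synchronized updates.

Huang, Han, Chiang and Poor \cite{HHCP08}, extending their single-relay work \cite{HHCP07}, proposed share auctions for this purpose. Their power auction has a Nash equilibrium (NE) if the announced prices are high enough. They state that an NE is efficient if it exhausts every relay and every user uses every relay. Their asynchronous convergence theorem concerns a different auction, the SNR auction, and assumes a unique NE. This leaves open whether any such auction is both reachable and close to efficient when relay selection matters.

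In this paper, we show that one is. We keep the rate model of \cite{HHCP08}, with orthogonal transmissions and fixed source powers, and we keep proportional sharing. We drop the announced prices and charge each user the product of its bid and the competing bids. For this \emph{product auction} we prove the following.
\begin{itemize}
\item A pure NE always exists (Theorem \ref{thm:exist}). \emph{Every} NE is within one nat/s/Hz per relay of the optimum, for any number of users and any channel gains (Theorem \ref{thm:gap}). With two or more relays the constant is exact (Theorem \ref{thm:tight}).
\item Randomized bid updates reach an expected gap of $1+\eta$ nats per relay, even with simultaneous moves and outdated feedback, provided update intervals and delays have a known bound. If the SNRs and the number of users linked to each relay are bounded, the time needed does not grow with the size of the network (Theorem \ref{thm:async}).
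\item It is NP-hard to come within a certain smaller constant per relay (Theorem \ref{thm:hard}). Unless $\mathrm{P}=\mathrm{NP}$, a polynomial-time central controller with full channel knowledge can thus improve the worst-case gap by at most a constant factor.
\end{itemize}
The same method shows that Kelly's pay-your-bid auction \cite{Kelly} loses at most half a nat per relay at any coarse correlated equilibrium, although it may have no pure NE. All these guarantees are additive. They say nothing when the optimal rate increase is smaller than the gap.

The product payment is not new. It belongs to the family of Maheswaran and Ba\c{s}ar \cite{MB} and of Yang and Hajek \cite{YH}, who proved efficiency for one good and concave utilities; see also \cite{JT09}. Concavity is likewise assumed in the efficiency bounds of \cite{JT04,CFS} and in the convergence results of \cite{BMAD}, while \cite{CST} assumes subadditivity. Relay rate increases have neither property. The relay auction of Liu, Tao and Huang \cite{LTH} is optimal for price-taking users in a concave model where additional relays cost no time. For nonconvex problems with many cooperating agents, Shapley--Folkman arguments bound the duality gap \cite{AE,BiTang}, and Bonnans et al.\ \cite{Bonnans} give a coordinated algorithm when the coupling is smooth. Those results do not concern equilibria.

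Our starting point is closest to the work of Jo\v{s}ilo and D\'an \cite{JD} on computation offloading. There, costs are exactly proportional to reciprocal shares, and optimal sharing gives a congestion game with a quadratic potential. The new observation here is that the amplify-and-forward rate, relay selection included, is an upper envelope of functions of that form, and that their coefficients are bounded independently of the channel gains.

\section{System Model and Network Objectives}

We use the amplify-and-forward model of \cite{HHCP08}, with $K$ relays and $I$ users (source-destination pairs) who do not interfere with one another. Let $\Gamma_i\ge0$ be the SNR of the direct link of user $i$. Let $\alpha_{ik}\ge0$ be the SNR from its source to relay $k$, and let $\gamma_{ik}\ge 0$ be the SNR from relay $k$ to its destination at full relay power. If relay $k$ spends a fraction $x$ of its power on user $i$, it adds
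\begin{equation}\label{eq:snr}
s_{ik}(x)=\frac{\alpha_{ik}\gamma_{ik}x}{1+\alpha_{ik}+\gamma_{ik}x}
\end{equation}
to the SNR at the destination. User $i$ is \emph{linked} to the relays in $\Ki=\{k:\alpha_{ik}\gamma_{ik}>0\}$.

A share vector $x\in\mathbb{R}_+^K$ with $m(x)$ positive entries gives the rate
\[
R_i(x)=\frac{W}{m(x)+1}\log_2\Big(1+\Gamma_i+\sum_k s_{ik}(x_k)\Big),
\]
where $W$ is the bandwidth. The rate increase is $\max\{R_i(x)-R_i(0),0\}$. We measure rates and payments in units of $W/(2\ln 2)$ bit/s, so that the rate increase is
\begin{equation}\label{eq:v}
v_i(x)=\max\Big\{\frac{2}{m(x)+1}\ln\Big(1+\Gamma_i+\sum_k s_{ik}(x_k)\Big)-2\ln(1+\Gamma_i),\;0\Big\}.
\end{equation}
One unit is half a nat/s/Hz. Thus \emph{a gap of $2K$ units is one nat per relay}, or about $1.44\,W$ bit/s per relay. Note that
\begin{equation}\label{eq:vmax}
0\le v_i(x)\le \bar v_i:=\ln\Big(1+\sum_{k\in\Ki}\alpha_{ik}\Big),
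\end{equation}
and that setting $x_k=0$ for $k\notin\Ki$ never lowers $v_i$.

The network objective is \emph{efficiency}. Writing $V=\sum_i v_i(x_i)$, we compare every outcome with
\begin{equation}\label{eq:opt}
V^*=\max\Big\{\sum_i v_i(x_i)\;:\;x_{ik}\ge0,\ \sum_i x_{ik}\le 1\ \text{for all }k\Big\}.
\end{equation}
The maximum is attained because $m$ is lower semicontinuous, so each $v_i$ is upper semicontinuous.

Products and quotients of vectors are taken entry by entry, with $0/0=0$. The inner product is $x\cdot y$, and $|x|$ is the Euclidean norm.

\section{Auction Mechanisms}

We consider two auctions with a common allocation rule.
\begin{itemize}
\item \emph{Bids}: User $i$ chooses a vector $b_i=(b_{ik})$. It lies in $[0,1]^K$ in the product auction and in $\mathbb{R}_+^K$ in the pay-your-bid auction. We write $B=\sum_j b_j$ for the total bids and $L_i=B-b_i$ for the competing bids.
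\item \emph{Allocation}: User $i$ receives the shares $x_i=b_i/B$.
\item \emph{Payments}: The charge is $C_i=b_i\cdot L_i$ in the product auction and $C_i=\sum_k b_{ik}$ in the pay-your-bid auction.
\end{itemize}
These rules contain no parameter that depends on the network. The payoff of user $i$ is $U_i(b_i;L_i)=v_i(x_i)-C_i$, and an NE is a profile in which each bid maximizes its owner's payoff. We write $V(b)$ for the total rate increase under the profile $b$.

The analysis rests on the transform
\begin{equation}\label{eq:A}
A_i(w)=\inf_{z\in(0,\infty)^K}\big[v_i(w/z)+w\cdot z\big],\qquad w\in\mathbb{R}_+^K.
\end{equation}
Clearly $A_i(0)=0$. The entry $z_k$ has no effect when $w_k=0$, so we may also take $z_k=0$ there.

\begin{lemma}\label{lem:tangent}
(a) For $t\in(0,1]^K$ and $x,w\ge0$,
\[
v_i(tx)\ge v_i(x)+\sum_k\ln t_k,\qquad A_i(tw)\ge A_i(w)+2\sum_k\ln t_k .
\]
(b) For each $x\in[0,1]^K$ there is a vector $z\ge0$, vanishing outside $\Ki$, such that
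\begin{equation}\label{eq:tangent}
\sum_k x_kz_k^2\le1\qquad\text{and}\qquad A_i(xz)\ge v_i(x)+\sum_k x_kz_k^2 .
\end{equation}
\end{lemma}

\begin{proof}
(a) We have $s_{ik}(t_kx_k)\ge t_ks_{ik}(x_k)$, so the argument of the first logarithm in \eqref{eq:v} is multiplied by at least $\min_k t_k$. Its coefficient is unchanged and is at most $1$ if $x\neq0$. This gives the first inequality. Replacing $z$ by $z/t$ in \eqref{eq:A} gives $A_i(tw)=\inf_z[v_i(t^2w/z)+w\cdot z]$, and the second follows.

(b) We may assume that $x$ vanishes outside $\Ki$. If $v_i(x)=0$, take $z=0$. Otherwise let $S\ne\emptyset$ be the support of $x$, put $\omega=2/(|S|+1)\le1$, and define
\[
F(u)=\omega\ln\Big(1+\Gamma_i+\sum_{k\in S}s_{ik}(1/u_k)\Big)-2\ln(1+\Gamma_i),\qquad u\in(0,\infty)^S .
\]
By \eqref{eq:snr}, $1/s_{ik}(1/u_k)$ is a positive affine function of $u_k$, so $s_{ik}(1/u_k)$ is log-convex. Sums of log-convex functions are log-convex. Hence $F$ is convex. Set
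\begin{equation}\label{eq:z}
z_k^2=\frac{\omega\, s_{ik}'(x_k)}{1+\Gamma_i+\sum_{l}s_{il}(x_l)}\quad(k\in S),\qquad z_k=0\quad(k\notin S),
\end{equation}
and $w=xz$. The first claim follows from $x_ks_{ik}'(x_k)\le s_{ik}(x_k)$. At $u=1/x$ we have $F=v_i(x)$ and $\partial F/\partial u_k=-w_k^2$. So every $y\ge0$ with support $S$ satisfies
\[
v_i(y)\ge F(1/y)\ge v_i(x)-\sum_{k\in S}w_k^2\Big(\frac1{y_k}-\frac1{x_k}\Big).
\]
For $y=w/\zeta$ with $\zeta>0$, this reads $v_i(w/\zeta)+w\cdot\zeta\ge v_i(x)+\sum_kx_kz_k^2$.
\end{proof}

We call $w=xz$ the \emph{tangent bid} at $x$. By \eqref{eq:tangent},
\begin{equation}\label{eq:small}
w_k^2\le x_k\qquad\text{and}\qquad |w|\le1,
\end{equation}
so tangent bids respect the cap. If $x$ vanishes outside $\Ki$, the infimum defining $A_i(w)$ is attained at this $z$, and so $A_i(w)$ is known in closed form.

Define the \emph{surrogate payoff} and the \emph{potential} by
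\begin{equation}\label{eq:phi}
\phi_i(w;L)=A_i(w)-|w|^2-2w\cdot L,\qquad \Phi(b)=\sum_iA_i(b_i)-|B|^2 .
\end{equation}
The surrogate is affine and nonincreasing in $L$. The difference $\Phi(b)-\phi_i(b_i;L_i)$ does not depend on $b_i$. The next two lemmas relate $\phi_i$ to the true payoff and $\Phi$ to the total rate. The parameter $\mu$ is needed only in Section \ref{sec:async}.

\begin{lemma}\label{lem:sandwich}
Let $\mu\ge0$ and $b,L\in\mathbb{R}_+^K$. Put $x=b/((1+\mu)b+L)$, and let $w$ be the tangent bid at $x$. Then
\begin{equation}\label{eq:sandwich}
\phi_i(b;L)-\mu|b|^2\;\le\; v_i(x)-b\cdot L\;\le\;\phi_i(w;L)-\mu|w|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $c=1+\mu$ and $Z=cb+L$. The first inequality is $A_i(b)\le v_i(b/Z)+b\cdot Z$. For the second, write $w=xz$ and note that $b_k=x_kZ_k$, $L_k=(1-cx_k)Z_k$ and $cx_k\le 1$. By \eqref{eq:tangent},
\begin{align*}
\phi_i(w;L)-\mu|w|^2&\ge v_i(x)+\sum_kx_k(1-cx_k)(z_k^2-2z_kZ_k)\\
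&\ge v_i(x)-\sum_kx_k(1-cx_k)Z_k^2=v_i(x)-b\cdot L.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:opt}
Every profile $b\ge0$ satisfies $\Phi(b)\le V(b)$. Let $x^*$ solve Problem \eqref{eq:opt}, and let $w_i^*$ be the tangent bid at $x_i^*$. Then $\Phi(w^*)=V^*$ and $\sum_i|w_i^*|^2\le K$. Moreover,
\begin{equation}\label{eq:bench}
\sum_i\phi_i(w_i^*;p)\ge V^*-K-|p|^2\qquad\text{for all }p\in\mathbb{R}_+^K .
\end{equation}
\end{lemma}

\begin{proof}
Taking $z=B$ in \eqref{eq:A} and summing over $i$ gives $\Phi(b)\le V(b)$. Write $w_i^*=x_i^*z_i$ and $B^*=\sum_iw_i^*$. Since $\sum_ix_{ik}^*\le1$, the Cauchy--Schwarz inequality gives $(B_k^*)^2\le\sum_ix^*_{ik}z_{ik}^2$. With \eqref{eq:tangent} this yields $\Phi(w^*)\ge V^*$, and equality follows from $\Phi\le V\le V^*$. The bound $\sum_i|w_i^*|^2\le K$ follows from \eqref{eq:small}. Finally, the left side of \eqref{eq:bench} equals $\Phi(w^*)-\sum_i|w_i^*|^2+|B^*-p|^2-|p|^2$.
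\end{proof}

\subsection{Product Auction}

For $\mu=0$, the middle term of \eqref{eq:sandwich} is the payoff in the product auction. Hence
\begin{equation}\label{eq:br}
\phi_i(\,\cdot\,;L)\le U_i(\,\cdot\,;L),\qquad \sup_{b\ge 0}U_i(b;L)=\sup_{w\text{ tangent}}\phi_i(w;L).
\end{equation}
A bid that maximizes $\Phi$ against the other bids is therefore a best response. In other words, $\Phi$ is a pseudo-potential in the sense of \cite{DHZ}. It also follows that no user could gain by exceeding the cap.

\begin{theorem}\label{thm:exist}
In every network, the product auction has a pure NE. One such NE solves Problem \eqref{eq:opt}.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:opt}, $w^*$ maximizes $\Phi$ and $V(w^*)=V^*$. Each $w_i^*$ then maximizes $\phi_i$ against the other bids, and so it maximizes $U_i$ by \eqref{eq:br}.
\end{proof}

There may be many equilibria, and the users need not find the best one. Our main efficiency result covers all of them.

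\begin{theorem}\label{thm:gap}
In every network, every pure NE $b$ of the product auction satisfies
\[
V(b)\ge V^*-2K .
\]
More generally, let the channel states $(\Gamma_i,\alpha_i,\gamma_i)$ be random, private and independent across users, with $\E V^*<\infty$. Then every pure or mixed Bayes--Nash equilibrium satisfies $\E V(b)\ge\E V^*-2K$.
\end{theorem}

\begin{proof}
We prove the general statement. As in smoothness arguments \cite{ST}, we bound payoffs and payments separately. Bars denote expectations. Note that $L_i$ is independent of the state and the bid of user $i$.

\emph{Payoffs.} By \eqref{eq:br}, in each of its own states user $i$ can secure at least $\phi_i(w;\bar L_i)\ge\phi_i(w;\bar B)$ in expectation, for every $w\in[0,1]^K$. Its conditional equilibrium payoff is thus at least $\sup_{w\in[0,1]^K}\phi_i(w;\bar B)$. For each realization of all the states, \eqref{eq:bench} bounds the sum of these suprema from below. Therefore
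\begin{equation}\label{eq:payoffs}
\sum_i\E U_i\ge\E V^*-K-|\bar B|^2 .
\end{equation}

\emph{Payments.} We claim that every best response of user $i$ satisfies
\begin{equation}\label{eq:nooverbid}
b_{ik}(b_{ik}+\bar L_{ik})\le1 .
\end{equation}
This is clear if $b_{ik}=0$, and it follows from the cap if $\bar L_{ik}=0$. Otherwise, drop the indices and replace the entry $b$ by $tb$, where $0<t<1$. The expected payment falls by $(1-t)b\bar L$. The share is multiplied by $t(b+L)/(tb+L)$. By Lemma \ref{lem:tangent}(a) and Jensen's inequality, the expected rate falls by at most
\[
\E\ln\Big(1+\frac{1-t}{t}\cdot\frac{L}{b+L}\Big)\le\frac{1-t}{t}\cdot\frac{\bar L}{b+\bar L}.
\]
The change is not profitable, so $b(b+\bar L)\le1/t$. Letting $t\to1$ proves \eqref{eq:nooverbid}.

Taking expectations in \eqref{eq:nooverbid} gives $\bar b_{ik}\bar B_k\le1$, and hence $\sum_i\bar b_{ik}^2\le1$ for each $k$. By independence,
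\[
\sum_i\E C_i=\sum_i\bar b_i\cdot\bar L_i=|\bar B|^2-\sum_i|\bar b_i|^2\ge|\bar B|^2-K .
\]
Adding this to \eqref{eq:payoffs} completes the proof.
\end{proof}

\subsection{Pay-Your-Bid Auction}

The pay-your-bid auction may have no pure NE. Take one relay and two users with $\Gamma_i=1$ and $\alpha_{i1}=\gamma_{i1}=5$. Then $v_i(1)>0$, while $v_i(x)=0$ for $x\le1/2$. At an NE at most one user would bid. But a lone bidder can lower its bid, and if nobody bids then either user can enter.

The auction nevertheless performs well on average. Fix the channels, and let $b$ be a random profile with finite mean and arbitrary correlation between users. The \emph{regret} of user $i$ is $\rho_i=\sup_{b'\ge0}\E U_i(b';L_i)-\E U_i(b_i;L_i)$. A coarse correlated equilibrium is a distribution with all $\rho_i\le0$.

\begin{theorem}\label{thm:kelly}
In the pay-your-bid auction, $\E V(b)\ge V^*-K-\sum_i\rho_i$.
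\end{theorem}

\begin{proof}
Choose $p>0$ with $p_k^2\ge\E B_k$ for all $k$. If user $i$ bids $w_i^*p$, it receives $w_i^*/z$, where $z=w_i^*+L_i/p$. By \eqref{eq:A}, its payoff is at least $A_i(w_i^*)-|w_i^*|^2-w_i^*\cdot(L_i/p)-w_i^*\cdot p$. The mean of this is at least $\phi_i(w_i^*;p)$. By \eqref{eq:bench}, $\sum_i(\E U_i+\rho_i)\ge V^*-K-|p|^2$. Add the expected payments $\sum_k\E B_k$ and let $p_k^2\downarrow\E B_k$.
\end{proof}

Applied to the empirical distribution of repeated play, this bounds the time-averaged loss of users with vanishing regret by half a nat per relay. It does not provide a stable allocation. For that we return to the product auction.

\subsection{Asynchronous Best Response Updates}\label{sec:async}

Fix the channels and ignore users with no links. Let $\Delta$ be an upper bound on the number of users linked to any one relay, so that $I\le\Delta K$. One can always take $\Delta=I$.

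Let $b(t)$ be the profile at the end of slot $t$, with $b(t)=0$ for $t\le0$. As in \cite{HHCP08}, user $i$ acts only in an arbitrary fixed set of slots $\mathcal{T}_i$, which contains at least one of any $H$ consecutive slots. Any number of users may act together. We also allow outdated feedback. In slot $t$ and for each $k\in\Ki$, user $i$ sees
\[
\hat L_{ik}=\sum_{j\ne i}b_{jk}(s)\qquad\text{for some }s\in\{t-H,\dots,t-1\}.
\]
The time $s$ may depend on $i$, $k$, $t$ and the whole history before slot $t$. To supply this feedback, a relay only has to broadcast its total bid with a time stamp.

Some symmetry breaking is necessary. If many identical users face two identical relays and apply the same deterministic rule in every slot, their bids stay equal. At high SNR they then lose about $\ln2$ units each, compared with dividing themselves between the relays. Algorithm \ref{alg} breaks symmetry with private coins, and it uses a threshold to suppress small improvements. For an accuracy $\eta\in(0,1]$, its parameters are
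\begin{equation}\label{eq:param}
\mu=\frac{\eta^2}{64},\qquad\epsilon=\frac{\eta^2}{16\Delta},\qquad q=\frac{\mu^2}{54\,\Delta H}.
\end{equation}
The users must know $\Delta$ and $H$, but not $I$ or $K$. The constants have not been optimized. In this subsection, all bids of user $i$ vanish outside $\Ki$.

\begin{algorithm}
\caption{Randomized Asynchronous Bidding in the Product Auction}\label{alg}
\begin{algorithmic}[1]
\STATE All bids start at zero.
\FOR{$t=1,2,\dots$ and, in parallel, each user $i$ with $t\in\mathcal{T}_i$}
\IF{an independent coin with success probability $q$ succeeds}
\STATE Find a tangent bid $w$ that maximizes $\phi_i(w;\hat L_i)-\mu|w|^2$ over $w\ge0$ to within $\epsilon$.\label{line:br}
\IF{$\phi_i(w;\hat L_i)-\phi_i(b_i;\hat L_i)>\mu(|w|^2+|b_i|^2)+\epsilon$}
\STATE Replace $b_i$ by $w$.
\ENDIF
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Step \ref{line:br} does not require a search over all subsets of relays. By Lemma \ref{lem:sandwich}, it suffices to maximize the middle term of \eqref{eq:sandwich} to within $\epsilon$ and then apply \eqref{eq:z}. If $\hat L_{ik}=0$, the only choice at relay $k$ is whether to use it. At the other relays, round each payment $b_k\hat L_{ik}$ up to a multiple of $\epsilon/|\Ki|$. This keeps the set of relays, lowers no share, and costs at most $\epsilon$. By \eqref{eq:vmax}, total payments above $\bar v_i+\epsilon$ can be ignored. A dynamic program over the relays then records the largest sum $\sum_ks_{ik}$ for each number of relays used and each total payment. The number of elementary real operations is polynomial in $|\Ki|$, $\bar v_i$ and $1/\epsilon$.

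\begin{theorem}\label{thm:async}
Let $\alpha_{\max}=\max_{i,k}\alpha_{ik}$. Under the timing assumptions above, Algorithm \ref{alg} satisfies
\begin{equation}\label{eq:rate}
\frac{V^*-\E V(b(nH))}{K}\le2(1+\eta)+\Delta\ln(1+\alpha_{\max})\,e^{-q\eta n/8}\qquad\text{for all }n\ge0 .
\end{equation}
With probability one, the bids change only finitely often. The final profile $b$ satisfies $V(b)\ge V^*-2(1+\eta)K$, and no user can raise its payoff there by more than $\eta^2$.
\end{theorem}

The last term of \eqref{eq:rate} falls below $\eta$ after
\[
O\Big(\eta^{-5}\Delta H^2\,\log\big(2+\eta^{-1}\Delta\log(1+\alpha_{\max})\big)\Big)
\]
slots. This bound involves neither $I$ nor $K$. For fixed $\eta$ and $H$, the expected number of times that a user executes Step \ref{line:br} in this period is of the order of the logarithmic factor alone.

The proof needs a version of Theorem \ref{thm:gap} that holds away from equilibrium. Define
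\[
\delta_i(b)=\max\Big\{0,\ \sup_{w\ge0}\big[\phi_i(w;L_i)-\phi_i(b_i;L_i)-2\mu(|w|^2+|b_i|^2)\big]\Big\},\qquad\delta(b)=\sum_i\delta_i(b).
\]

\begin{lemma}\label{lem:progress}
Every profile $b$ satisfies $V^*-\Phi(b)\le2(1+\eta)K+\frac8\eta\big(\delta(b)-2I\epsilon\big)$.
\end{lemma}

\begin{proof}
Put $\theta=\eta/4$, so that $4\mu=\theta^2$, and put $Q=\sum_i|b_i|^2$. By \eqref{eq:phi}, $\sum_i\phi_i(b_i;L_i)=\Phi(b)-|B|^2+Q$. Since $L_i\le B$, \eqref{eq:bench} gives $\sum_i\phi_i(w_i^*;L_i)\ge V^*-K-|B|^2$. Choosing $w=w_i^*$ in each $\delta_i$, we obtain
\begin{equation}\label{eq:d1}
V^*-\Phi(b)\le\delta+(1+2\mu)(K+Q).
\end{equation}

Next we bound $Q$. Multiply some entries of $b_i$ by $t=\sqrt{1-\theta}$. By Lemma \ref{lem:tangent}(a), each such entry raises $\phi_i(\,\cdot\,;L_i)$ by at least
\[
\ln(1-\theta)+\theta b_{ik}^2+2(1-t)b_{ik}L_{ik}\ \ge\ \ln(1-\theta)+\theta b_{ik}B_k=:c_{ik}.
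\]
Do this for exactly those $k$ with $c_{ik}>0$. Since $x_{ik}=b_{ik}/B_k\in[0,1]$,
\[
\delta_i\ge\sum_kx_{ik}c_{ik}-4\mu|b_i|^2=\ln(1-\theta)\sum_kx_{ik}+\theta(1-\theta)|b_i|^2 .
\]
Summing over $i$ and using $-\ln(1-\theta)\le\theta/(1-\theta)$ gives
\[
Q\le\frac{K}{(1-\theta)^2}+\frac{\delta}{\theta(1-\theta)} .
\]
For $0<\theta\le1/4$ we have
\[
\Big(1+\frac{\theta^2}{2}\Big)\Big(1+\frac1{(1-\theta)^2}\Big)\le2+4\theta,\qquad 1+\frac{1+\theta^2/2}{\theta(1-\theta)}\le\frac2\theta .
\]
The first inequality holds at $\theta=0$ and $\theta=1/4$, and its left side is convex. The second, multiplied by $\theta$, has an increasing left side and holds at $\theta=1/4$. Hence \eqref{eq:d1} gives $V^*-\Phi(b)\le(2+\eta)K+8\delta/\eta$. The lemma follows because $16I\epsilon/\eta\le\eta K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:async}]
We charge the errors caused by delay to the squared lengths of recent moves, as is usual for partially asynchronous descent \cite{BT}.

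\emph{Step 1: one turn.} A \emph{turn} is a pair $a=(i,t)$ with $t\in\mathcal{T}_i$. Order the turns by slot and then by user, and apply their updates one at a time in this order. Let $\xi_a\in\{0,1\}$ be the coin of turn $a$. Let $d_a$ be the change in $b_i$ that results if $\xi_a=1$; it is zero if the threshold test fails. Let $r_a$ be the restriction to $\Ki$ of $L_i-\hat L_i$, where $L_i$ is the true value just before the turn. Set
\[
h_a=\phi_i(b_i+d_a;\hat L_i)-\phi_i(b_i;\hat L_i)-\mu|d_a|^2 .
\]
The coin $\xi_a$ is independent of the past and of $d_a$, $r_a$ and $h_a$. The turn changes $\Phi$ by
\begin{equation}\label{eq:turn}
\xi_a\big(h_a+\mu|d_a|^2-2d_a\cdot r_a\big)\ge\xi_a\Big(h_a+\frac\mu2|d_a|^2-\frac2\mu|r_a|^2\Big).
\end{equation}
Nonnegative vectors satisfy $|w-b_i|^2\le|w|^2+|b_i|^2$. Whether the threshold test passes or fails, the update rule therefore gives
\begin{align}
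h_a&\ge\epsilon\,\mathbf{1}_{\{d_a\ne0\}},\label{eq:h1}\\
h_a&\ge\phi_i(w;\hat L_i)-\phi_i(b_i;\hat L_i)-\mu(|w|^2+|b_i|^2)-2\epsilon\qquad\text{for all }w\ge0.\label{eq:h2}
\end{align}

\emph{Step 2: one frame.} Frame $n$ consists of the slots $nH+1,\dots,(n+1)H$. Let $F_n$ be its set of turns, with $F_{-1}=\emptyset$. Put
\[
\Phi_n=\Phi(b(nH)),\qquad D_n=q\sum_{a\in F_n}\E|d_a|^2,\qquad M_k=\sum_{a\in F_{n-1}\cup F_n}\xi_a|d_{ak}| .
\]
Write $\xi_a=(\xi_a-q)+q$. The terms $(\xi_a-q)|d_{ak}|$ are martingale differences. At most $2\Delta H$ turns in the two frames belong to users linked to relay $k$. Hence
\[
\E M_k^2\le(2q+4q^2\Delta H)\sum_{a\in F_{n-1}\cup F_n}\E d_{ak}^2 .
\]
Since $4q\Delta H\le1$, this gives $\E|M|^2\le3(D_{n-1}+D_n)$. By \eqref{eq:param},
\begin{equation}\label{eq:M}
\frac{q\Delta H}{\mu}\,\E|M|^2\le\frac{\mu}{18}(D_{n-1}+D_n).
\end{equation}
For $a\in F_n$ we have $|r_{ak}|\le M_k$, and so $\sum_{a\in F_n}|r_a|^2\le\Delta H|M|^2$. Summing \eqref{eq:turn} over the frame yields
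\begin{equation}\label{eq:frame}
\E[\Phi_{n+1}-\Phi_n]\ge q\sum_{a\in F_n}\E h_a+\frac\mu2D_n-\frac\mu9(D_{n-1}+D_n).
\end{equation}

\emph{Step 3: the rate.} Each user $i$ has a first turn $a$ in frame $n$, and at that turn its bid is still $b_i(nH)$. Let $r_a'$ be the restriction to $\Ki$ of the difference between its competing bids in $b(nH)$ and $\hat L_i$. Then $|r'_{ak}|\le M_k$. We combine \eqref{eq:h1} and \eqref{eq:h2} with
\[
2|(w-b_i)\cdot r_a'|\le\mu(|w|^2+|b_i|^2)+|r_a'|^2/\mu
\]
to get $h_a\ge\delta_i(b(nH))-2\epsilon-|r_a'|^2/\mu$. The sum of $|r_a'|^2$ over the first turns is at most $\Delta|M|^2$, and all other turns have $h_a\ge0$. By \eqref{eq:M} and \eqref{eq:frame},
\[
\E[\Phi_{n+1}-\Phi_n]\ge q\big(\E\delta(b(nH))-2I\epsilon\big)+\frac\mu3D_n-\frac\mu6D_{n-1}.
\]
Let $Y_n=V^*-\E\Phi_n-2(1+\eta)K$. By Lemma \ref{lem:progress}, the first term on the right is at least $(q\eta/8)Y_n$. Since $q\eta/8\le1/2$,
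\[
Y_{n+1}+\frac\mu3D_n\le\Big(1-\frac{q\eta}8\Big)\Big(Y_n+\frac\mu3D_{n-1}\Big).
\]
As $\Phi_0=0$ and $D_{-1}=0$, we get $Y_n\le V^*e^{-q\eta n/8}$. Now \eqref{eq:rate} follows from $\Phi\le V$ and from $V^*\le K\Delta\ln(1+\alpha_{\max})$, which is a consequence of \eqref{eq:vmax}.

\emph{Step 4: termination.} Sum \eqref{eq:frame} over the first $N$ frames. The terms involving $D_n$ have a nonnegative total, and $\Phi_N\le V^*$. By \eqref{eq:h1}, the expected number of bid changes is at most $V^*/\epsilon$ for every $N$. So almost surely the bids are eventually constant, and $H$ slots later all feedback is exact. Almost surely each user has a successful coin after that time. At that turn $d_a=0$, so the final profile satisfies \eqref{eq:h2} with $h_a=0$ and $\hat L_i=L_i$.

It follows that $\delta_i\le2\epsilon$ for all $i$, and Lemma \ref{lem:progress} gives the bound on $V(b)$. It also follows, by \eqref{eq:small} and \eqref{eq:br}, that no deviation gains more than $2\mu+2\epsilon\le\eta^2$.
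\end{proof}

\section{Worst-Case Networks}

We first show that the constants in Theorems \ref{thm:gap} and \ref{thm:kelly} are exact.

\begin{theorem}\label{thm:tight}
Let $K\ge2$. For every $c<2$, some network has a pure NE of the product auction with $V^*-V(b)>cK$. The same holds for the pay-your-bid auction and every $c<1$.
\end{theorem}

\begin{proof}
Each relay $k$ is the \emph{home} relay of $n\ge2$ users, and relay $k+1$ (modulo $K$) is their \emph{away} relay. These are their only links, and $\Gamma_i=0$. Both links have $\alpha=g^2$. The home link has $\gamma=g$, and the away link has $\gamma=\kappa g$ with $\kappa>1$. We fix $n$ and $\kappa$ and let $g\to\infty$.

A user who uses only its home relay has the concave rate
\[
f(x)=\ln\frac{(g^2+1)(1+gx)}{g^2+1+gx}.
\]
Here $f(1/n)=\ln(g/n)+o(1)$ and $\lambda:=f'(1/n)\to n$. Let all users bid equally and only at home. Choose the total bid at each relay to be $\sqrt\lambda$ in the product auction, which respects the cap, and $\lambda(1-1/n)$ in the pay-your-bid auction.

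In both auctions a home share $x$ then costs $\lambda(1-1/n)^2x/(1-x)$. This cost is convex and has slope $\lambda$ at $x=1/n$. So the present bid is the best one that uses only the home relay. Its payoff is
\begin{equation}\label{eq:home}
\ln g-\ln n-1+1/n+o(1).
\end{equation}
Using two or more relays gives at most $\frac23\ln g+O(1)$, and using no linked relay gives at most zero. Both are worse for large $g$.

An away share $y$ costs $(\Lambda+o(1))\,y/(1-y)$, where $\Lambda=n$ in the product auction and $\Lambda=n-1$ in the other. It gives a rate of at most $\ln(1+\kappa gy)$. Substituting $u=\Lambda y/(1-y)$, we see that the away relay alone yields a payoff of at most
\begin{equation}\label{eq:away}
\ln(\kappa g)-\ln\Lambda+\max_{u>0}\big[\ln u-u-\ln(1+u/\Lambda)\big]+o(1).
\end{equation}
The maximizer is $u=1-O(1/n)$, and the maximum is $-1-1/\Lambda+O(n^{-2})$. Thus \eqref{eq:home} exceeds \eqref{eq:away} by $c^*/n-\ln\kappa+O(n^{-2})+o(1)$, where $c^*=2$ in the product auction and $c^*=1$ in the other.

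Choose $c'$ with $\max\{c,0\}<c'<c^*$, and set $\ln\kappa=c'/n$. For large $n$, and then large $g$, the profile is an NE. Giving every user a share $1/n$ of its away relay would raise the total rate by $Kn\ln\kappa+o(1)=c'K+o(1)$.
\end{proof}

Problem \eqref{eq:opt} is described as NP-hard in \cite{HHCP08}, without a proof. We show that even a small gap per relay is hard to attain.

\begin{theorem}\label{thm:hard}
There is an absolute constant $c>0$ such that it is NP-hard to find an allocation with $V\ge V^*-cK$. This holds even when each relay is linked to at most four users and each user to at most three relays.
\end{theorem}

\begin{proof}
We use the following result of Petrank \cite{Petrank}. Let $X,Y,Z$ be disjoint sets of size $n$, and consider a set of triples in $X\times Y\times Z$ in which each element occurs one, two or three times. For some absolute $\zeta>0$, it is NP-hard to distinguish instances with $n$ disjoint triples from instances with at most $(1-\zeta)n$ disjoint triples. The layout of our reduction is taken from machine scheduling \cite{LST,AERW}.

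Create one relay for each triple, so that $n\le K\le3n$. Each element of $Y\cup Z$ gives one user of \emph{size} $1/2$. An element of $X$ that lies in $j$ triples gives $j-1$ users of size $1$. Each user is linked to the triples containing its element. For a user of size $\ell$, put $N=1+1000\ell$ and $\Gamma_i=0$, and give each of its links
\[
\gamma=1000,\qquad\alpha=\frac{N^2}{2000-N}.
\]
We may assume that no power is allocated outside the links.

With one relay, the rate $f(x)=\ln(1+s_{ik}(x))$ is strictly concave. Direct calculation gives $f'(\ell)=1/2$ and $f(\ell)=\ln(1+N(N-1)/2000)$. Thus $f(x)-x/2$ has its unique maximum $u_\ell$ at $x=\ell$, where $u_{1/2}>4.5$ and $u_1>5.7$. With two or three relays, the rate is at most $\frac23\ln(1+3\alpha)$. This is below $4.2$ for $\ell=1/2$ and below $5.4$ for $\ell=1$. Hence the \emph{slack}
\[
\sigma_i(x)=u_{\ell_i}-v_i(x)+\tfrac12\sum_kx_k,\qquad x\in[0,1]^{\Ki},
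\]
is nonnegative. It vanishes only at the points $\ell_ie_k$, where $k\in\Ki$ and $e_k$ is a unit vector. With $\bar V=K/2+\sum_iu_{\ell_i}$, every allocation satisfies
\begin{equation}\label{eq:slack}
\bar V-V=\sum_i\sigma_i(x_i)+\frac12\sum_k\Big(1-\sum_ix_{ik}\Big).
\end{equation}

Suppose that there are $n$ disjoint triples. Let each of them serve its two users of size $1/2$, and let every other relay serve one user of size $1$. All terms of \eqref{eq:slack} vanish, so $V^*=\bar V$.

Conversely, take any allocation. Say that user $i$ is \emph{assigned} to relay $k$ if $\|x_i-\ell_ie_k\|_\infty<1/10$. The slack is lower semicontinuous, and there are only six kinds of user. By compactness, there is an absolute $c_0\in(0,1/20]$ such that every unassigned user has slack at least $c_0$. Call a relay \emph{good} if each of its linked users is assigned to some relay and less than $1/10$ of its power is unused. By \eqref{eq:slack}, at most $3(\bar V-V)/c_0$ relays are not good. A good relay has at most four linked users, so the total size assigned to it differs from $1$ by less than $1/2$. Being a multiple of $1/2$, this total equals $1$.

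For each element of $X$, choose a triple containing it to which no user of size $1$ is assigned. One exists, because the element has $j$ triples and only $j-1$ such users. If a chosen triple is good, both of its users of size $1/2$ are assigned to it. The good chosen triples are therefore disjoint, and there are at least $n-3(\bar V-V)/c_0$ of them. So if at most $(1-\zeta)n$ triples are disjoint, then $V^*\le\bar V-c_0\zeta K/9$.

With $c=c_0\zeta/20$, evaluating $\bar V-V$ to constant precision for an allocation within $cK$ of the optimum distinguishes the two cases.
\end{proof}

\section{Conclusions}

Relay selection and power allocation have been studied for orthogonal amplify-and-forward networks with fixed source powers. Convexity of the rate in the reciprocal powers gives the product auction a potential whose maximum equals the optimal total rate increase. As a result, a pure equilibrium always exists, and no equilibrium loses more than one nat per relay. Under bounded asynchronism, randomized updates approach this guarantee in a time governed by the number of users per relay rather than by the size of the network. The constant is exact for this auction when there are at least two relays, and a worst-case gap proportional to the number of relays is unavoidable in polynomial time unless $\mathrm{P}=\mathrm{NP}$. The smallest constant attainable in polynomial time is not determined here, and neither fairness nor interference between users has been treated.

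\end{document}
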